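# Mixed Superquantile Risk Measures: A Linear Programming Dichotomy for Piecewise Analytic Distortions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On $\nu$ equally likely scenarios, every mixed superquantile (spectral) measure of risk has an exact linear programming formulation of size $O(\nu\log\nu)$. We determine what happens with unequal probabilities, for all such measures whose distortion function is piecewise analytic. Let the probability vector be drawn uniformly from the simplex. With probability exponentially close to one, the least size of an exact formulation with real coefficients is polynomial in $\nu$ if every piece of the distortion has a rational addition theorem, and exponential otherwise. Rational, exponential, trigonometric and elliptic distortions fall on the first side. Every piecewise analytic distortion with an unbounded risk profile falls on the second. For second-order superquantiles, even exact semidefinite formulations typically have exponential size, although accuracy $\varepsilon$ is always attainable by a linear program of size polynomial in $\nu$ and $\log(1/\varepsilon)$.

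**Keywords:** superquantiles, conditional value-at-risk, second-order superquantiles, spectral measures of risk, risk envelopes, extended formulations, addition theorems

## 1 Introduction

The superquantile, or conditional value-at-risk, owes much of its use in optimization to the formula
$$\bar q_X(\beta)=\min_{c\in\mathbb R}\Big\{c+\frac1{1-\beta}E[\max\{0,X-c\}]\Big\}$$
of [19]. With $\nu$ scenarios, it is a linear program of size $O(\nu)$, whatever their probabilities. A probability measure $\lambda$ on $[0,1)$ gives rise to the *mixed superquantile*, or spectral [1], measure of risk
$$\mathcal R(X)=\int_0^1\bar q_X(\beta)\,d\lambda(\beta).\tag{1}$$
Taking $\lambda$ uniform on $(\alpha,1)$ gives the *second-order superquantile* $\bar{\mathcal R}_\alpha$, which underlies superquantile regression [18].

Rockafellar and Royset [17] describe the risk envelopes of these measures on arbitrary probability spaces. They conclude by comparing a dual method, which handles arbitrary scenario probabilities by sorting, with the primal linear program of size $O(\nu^2)$ from [18]. That program relies on the scenarios being equally likely. Cumulative probabilities are then multiples of $1/\nu$, and (1) collapses to a short sum. The envelope is a permutahedron [4], for which Goemans' construction [10] has size $O(\nu\log\nu)$. With unequal probabilities, as produced by importance sampling or scenario reduction, there can be $2^\nu$ cumulative probabilities. Compact programs remain available when $\lambda$ has finite support, as in the weighted ordered averages of [16].

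Our aim is to determine which mixtures keep a compact linear program. The answer depends on the distortion function
$$g(t)=\int_0^1\min\Big\{1,\frac t{1-\beta}\Big\}\,d\lambda(\beta),\qquad t\in[0,1],$$
which we assume to be piecewise analytic. For typical probabilities, the size is either polynomial or exponential. It is polynomial exactly when, on every piece and for some $d$, the value $g(t)$ is a fixed rational function of the values of $g$ at the other vertices of a parallelepiped with edges $h_1,\dots,h_d$. This is a higher-order version of the addition theorems studied by Weierstrass [13]. Second-order superquantiles fail the test so strongly that semidefinite programming does not help.

Exponential lower bounds for polytopes that can be optimized greedily were obtained by counting in [20], and nearly exponential ones for explicit matroids appear in [7]. The contribution here is a criterion that is both necessary and sufficient for a whole class of risk measures. For necessity, we combine the parameter counts of [9, 12] with the dimension argument of Shoup and Smolensky [21].

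Sufficiency takes more work. We first treat piecewise polynomial distortions, using an identity modeled on the token passing of Alaei et al. [2]. We then show that an addition theorem lets the error of polynomial approximation be absorbed *exactly*. The passage from small formulas to nonnegative factorizations, and the idea of absorbing a small computable perturbation into a positive term, come from Göös, Jain and Watson [11] and Hrubeš [14].

Section 2 sets up the framework and states the dichotomy, and Section 3 proves it. Section 4 treats second-order superquantiles and other familiar measures. The Appendix contains the supporting algebra and approximation.

## 2 Risk Measure Framework

Let $\Omega=[\nu]:=\{1,\dots,\nu\}$ with $\nu\ge2$, and let $\Delta_\nu$ be the set of positive probability vectors on $\Omega$. For any vector $x$, write $x(S)=\sum_{i\in S}x_i$. The distortions are the continuous, concave, nondecreasing functions on $[0,1]$ with $g(0)=0$ and $g(1)=1$. The *risk profile* of $g$ is $\beta\mapsto g'(1-\beta)$. Under $p\in\Delta_\nu$,
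$$\mathcal R(X)=\min X+\int_{\min X}^{\max X}g\big(p(\{X>c\})\big)\,dc=\max_{x\in\mathcal Q(g,p)}\sum_i x_iX_i,\tag{2}$$
where the risk envelope, written in terms of probabilities instead of densities, is
$$\mathcal Q(g,p)=\{x\in\mathbb R^\nu\mid x(\Omega)=1,\ x(S)\le g(p(S))\text{ for all }S\subset\Omega\}.$$

Let $\operatorname{xc}(g,p)$ be the least number of inequalities in a polyhedron having $\mathcal Q(g,p)$ as an affine image. Equations are not counted, and arbitrary real coefficients are allowed. By linear programming duality, this is also, up to an additive constant, the least size of a formulation of the epigraph of $\mathcal R$. Let $\operatorname{xc}_{\rm psd}(g,p)$ be the least $r$ such that $\mathcal Q(g,p)$ is an affine image of an affine slice of the cone of positive semidefinite $r\times r$ matrices.

For an ordering $\pi$ of $\Omega$, let $\pi_{<i}$ be the set of elements preceding $i$. For a set function $f$, put $\partial_if(A)=f(A\cup\{i\})-f(A)$ and
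$$M_f(S,\pi)=f(S)-f(\emptyset)-\sum_{i\in S}\partial_if(\pi_{<i}).$$
The matrix $M_f$ is linear in $f$, and it vanishes when $f$ is an affine function of $p(S)$. Its *nonnegative rank* $\operatorname{rk}_+$ is the least number of nonnegative rank-one matrices that sum to it.

**2.1 Proposition** (slack matrix). *For $f(S)=g(p(S))$, one has $\operatorname{xc}(g,p)=\operatorname{rk}_+M_f$.*

Indeed, $f$ is submodular, so the vertices of the envelope are the vectors $(\partial_if(\pi_{<i}))_{i\in\Omega}$ by [6]. Thus $M_f$ is a slack matrix, and the assertion is Yannakakis' theorem [24].

We call $g$ *piecewise analytic* if finitely many points divide $(0,1)$ into open intervals, the *pieces*, on which $g$ is real analytic. No regularity is required at their endpoints.

**2.2 Definition** (addition theorems). *Let $g$ be real analytic on an open interval $J$. For $d\ge2$, consider the functions*
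$$z_U(t,h)=g(t-h(U)),\qquad U\subset[d],$$
*on the open convex set of $(t,h)\in\mathbb R^{1+d}$ where all arguments lie in $J$. We say that $g$ has an* algebraic addition theorem *on $J$ if, for some $d$, a nonzero real polynomial in the $z_U$ vanishes identically. It has a* rational addition theorem *if, for some $d$,*
$$A\big((z_U)_{U\ne\emptyset}\big)\,g(t)=B\big((z_U)_{U\ne\emptyset}\big),\tag{3}$$
*where $A$ and $B$ are real polynomials and $A((z_U)_{U\neq\emptyset})$ is not identically zero in $(t,h)$.*

For example, affine functions satisfy $z_\emptyset=z_{\{1\}}+z_{\{2\}}-z_{\{1,2\}}$, and $e^t$ satisfies $z_{\{1,2\}}z_\emptyset=z_{\{1\}}z_{\{2\}}$. From now on, $C$ and $c$ denote positive constants that depend only on $g$ and may change between occurrences.

**2.3 Theorem** (dichotomy). *Let $g$ be a piecewise analytic distortion.*

*(a) Suppose that $g$ has a rational addition theorem on every piece. Then there is a finite set $Z\subset[0,1]$, containing $0$ and $1$, such that for all $\nu$ and all $p\in\Delta_\nu$,*
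$$\operatorname{xc}(g,p)\le\big(\nu+\log(1/\omega)\big)^C,\quad\text{where }\ \omega=\min\{|p(S)-z|:S\subset\Omega,\ z\in Z,\ p(S)\ne z\}.$$
*For uniformly distributed $p$, one has $\operatorname{xc}(g,p)\le\nu^C$ with probability at least $1-2^{-\nu}$.*

*(b) Otherwise, $\operatorname{xc}(g,p)\ge2^{c\nu}$ for all large $\nu$ and almost every $p\in\Delta_\nu$ with $\max_ip_i\le c$.*

*(c) If $g$ has no algebraic addition theorem on some piece, then the conclusion of (b) also holds for $\operatorname{xc}_{\rm psd}(g,p)$.*

A uniformly distributed $p$ has $\max_i p_i\le c$ with probability at least $1-\nu(1-c)^{\nu-1}$. Thus (a) and (b) both describe typical probability vectors. The next result, proved in the Appendix, often decides which case applies.

**2.4 Proposition** (recognizing addition theorems). *Let $g$ be real analytic on $J$.*

*(i) If $g$ has a rational addition theorem, then it extends to a meromorphic function on $\mathbb C$.*

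*(ii) Suppose that $g$ is a rational expression, with complex coefficients, in $t$, exponentials of complex polynomials in $t$, and Weierstrass functions $\wp(at+b)$ and $\wp'(at+b)$. Then $g$ has a rational addition theorem.*

## 3 Sizes of Risk Envelopes

We start with the lower bounds. A small formulation has few coefficients, yet it determines all the numbers $g(p(S))=\max\{x(S)\mid x\in\mathcal Q(g,p)\}$.

**3.1 Proposition** (counting parameters). *Let $y_1,\dots,y_m$ be among the numbers $g(p(S))$.*

*(i) If the $2^m$ products $\prod_{l\in I}y_l$, $I\subset[m]$, are linearly independent over $\mathbb Q$, then $r=\operatorname{xc}(g,p)$ satisfies*
$$m\le(r+\nu)(r+1)\log_2\big(m(r+1)+1\big).$$

*(ii) If the $y_l$ are algebraically independent over $\mathbb Q$, then $r=\operatorname{xc}_{\rm psd}(g,p)$ satisfies $m\le(r^2+\nu)(r^2+1)$.*

**Proof.** (i) Since the envelope is bounded, passing to slack variables puts it in the form $\{x^0+Fw\mid Gw=b,\ w\in\mathbb R^r_+\}$, with $G$ of full row rank. These data have at most $(r+\nu)(r+1)$ entries. The maximum of $x(S)$ is attained at a basic feasible solution. By Cramer's rule, each $y_l$ is therefore a quotient of integer polynomials of degree at most $r+1$ in the entries. Lemma A.1 gives the inequality.

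(ii) A semidefinite description needs at most $(r^2+\nu)(r^2+1)$ entries. By Tarski's quantifier elimination, the interval $\{x(S)\mid x\in\mathcal Q(g,p)\}$ is described by univariate polynomial inequalities over the field they generate. Its right endpoint is algebraic over that field. Comparing transcendence degrees gives the bound. □

**Proof of Theorem 2.3(b),(c).** Let $J=(a,a+\ell)$ be a piece without the addition theorem in question, and suppose that $\max_ip_i\le\ell/4$. Let $H$ consist of the $d=\lfloor\ell\nu/4\rfloor$ least likely scenarios, so that $p(H)\le\ell/4$. Adding scenarios one at a time, we find a set $S_1$ with
$$H\subsetneq S_1\subsetneq\Omega,\qquad a+\ell/2<p(S_1)\le a+3\ell/4.$$
Put $t=p(S_1)$ and $h=(p_i)_{i\in H}$. Then $t-h(U)=p(S_1\setminus U)\in J$ for every $U\subset H$. For each of the finitely many choices of $(H,S_1)$, the map $p\mapsto(t,h)$ takes the hyperplane $p(\Omega)=1$ onto $\mathbb R^{1+d}$. Preimages of null sets are thus null.

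In case (b), Lemma A.2 shows that no nonzero multi-affine polynomial in the $z_U$ vanishes identically. By analyticity, each vanishes only on a null set. Only countably many have rational coefficients. Hence Proposition 3.1(i) applies with $m=2^d$ for almost every such $p$. In case (c), the same argument applies to all polynomials, and we use Proposition 3.1(ii). □

We turn to upper bounds. A pair of scenarios is *inverted* for $(S,\pi)$ if exactly one of them lies in $S$ and the other precedes it in $\pi$. The indicator $I_{jk}(S,\pi)$ that $\{j,k\}$ is inverted has nonnegative rank at most two. Write $S_{>k}=S\setminus[k]$.

**3.2 Proposition** (inversion formula). *Every set function $f$ satisfies*
$$M_f=\sum_{j<k}I_{jk}\,\kappa_{jk},\qquad \kappa_{jk}(S,\pi)=-\partial_j\partial_kf\big((\pi_{<j}\cap[k-1])\cup S_{>k}\big),\tag{4}$$
*with products taken entrywise.*

**Proof.** Put
$$M_k=f(S)-f(S_{>k})-\sum_{j\in S\cap[k]}\partial_jf\big((\pi_{<j}\cap[k])\cup S_{>k}\big),$$
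so that $M_0=0$ and $M_\nu=M_f(S,\pi)$. If $k\notin S$, then $M_k-M_{k-1}$ is the sum of $\kappa_{jk}$ over those $j\in S\cap[k-1]$ that follow $k$ in $\pi$. If $k\in S$, then
$$M_k-M_{k-1}=\partial_kf(S_{>k})-\partial_kf\big((\pi_{<k}\cap[k-1])\cup S_{>k}\big)-\sum_{j\in S\cap\pi_{<k}\cap[k-1]}\kappa_{jk}.$$
The difference of the first two terms telescopes, in the order $\pi$, to the sum of $\kappa_{jk}$ over $j\in\pi_{<k}\cap[k-1]$. In both cases, $M_k-M_{k-1}=\sum_{j<k}I_{jk}\kappa_{jk}$. □

**3.3 Proposition** (piecewise polynomials). *Let $w_1,\dots,w_\nu$ be positive integers with at most $\ell$ binary digits. Let $G$ be continuous and concave on $[0,w(\Omega)]$, with $m$ polynomial pieces of degree at most $D\ge1$. Then $f(S)=G(w(S))$ satisfies*
$$\operatorname{rk}_+M_f=O(mD^2\nu^3\ell^3),$$
*with an absolute constant.*

**Proof.** Split each scenario according to the binary expansion of its weight. The original matrix is a submatrix of the new one: keep the sets that are unions of blocks and the orderings in which blocks are consecutive. We may therefore assume that there are $n\le\nu\ell$ scenarios, with weights $w_1\ge\dots\ge w_n$ that are powers of two.

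Fix $j<k$. Then $\kappa_{jk}=\kappa(u+v)$, where
$$\kappa(y)=G(y+w_j)+G(y+w_k)-G(y)-G(y+w_j+w_k)\ge0.$$
Here $u=w(\pi_{<j}\cap[k-1])$ depends only on the column and is a multiple of $w_k$. The number $v=w(S_{>k})$ depends only on the row and lies in $[0,V]$, where $V=nw_k$.

The function $\kappa$ has $O(m)$ polynomial pieces of degree at most $D$. Mark their endpoints and the real parts of the complex roots of the nonzero polynomials among them. Only $O(mD^2n)$ values of $u$ lie within $2DV$ of a marked point. The columns with any one such value form a block of rank at most one.

For any other $u$, the interval $[u,u+V]$ lies in one piece. Either $\kappa$ vanishes there or, factoring over the roots $\zeta$ of that piece,
$$\kappa(u+v)=\kappa(u)\prod_\zeta\Big(1+\frac v{u-\zeta}\Big)=\kappa(u)\Big(1+\sum_{l=1}^Db_l(u)(v/V)^l\Big).$$
The coefficients are real, and $\sum_l|b_l(u)|\le(1+1/(2D))^D-1<1$. The column is thus a nonnegative combination of the $2D+1$ nonnegative vectors $1$ and $1\pm(v/V)^l$. Hence $\operatorname{rk}_+\kappa_{jk}=O(mD^2n)$, and (4) completes the proof. □

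Polynomial approximation alone cannot give Theorem 2.3(a), since part (b) shows that arbitrarily small errors can be costly. The error must also have the following structure.

**3.4 Definition** (type of a set function). *A function $\psi$ on a family $\mathcal S$ of subsets of $\Omega$ has* type $(r,K)$ *if $|\psi|\le K$ and*
$$\psi(S)-\psi(T)=\sum_{i\in\Omega}\big(1_S(i)-1_T(i)\big)c_i(S,T)\qquad\text{for all }S,T\in\mathcal S,$$
*where each matrix $c_i$ has ordinary rank at most $r$ and entries in $[-K,K]$.*

**3.5 Proposition** (absorbing a perturbation). *Let $N=\sum_{j<k}I_{jk}$. If $\psi$ has type $(r,K)$ on all subsets of $\Omega$ and $\theta\ge6K(r+1)$, then $\theta N+M_\psi$ has nonnegative rank $O(\nu^3+\nu^2r)$.*

**Proof.** Consider the rows with $|S|=k$. Let $T$ consist of the first $k$ elements of $\pi$, and put $z=|S\setminus T|=|T\setminus S|$. Exactly $z^2$ inverted pairs have one element in $T$ and one outside $T$. The number of other inverted pairs has nonnegative rank at most $\nu^2$. So does $z^2-z$, which counts ordered pairs of distinct elements of $S\setminus T$. Thus $\operatorname{rk}_+(N-z)\le2\nu^2$, while $\operatorname{rk}_+z\le\nu$.

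Since $M_\psi(T,\pi)=0$,
$$M_\psi(S,\pi)=\sum_i\big(1_S(i)-1_T(i)\big)c_i'(S,\pi),\qquad c_i'=c_i(S,T)-\partial_i\psi(\pi_{<i}).$$
Each $c_i'$ has rank at most $r+1$ and entries bounded by $3K$. Choosing a basis of its rows with maximal volume gives $c_i'=\sum_{l=1}^{r+1}a_l(S)b_l(\pi)$ with $|a_l|\le1$ and $|b_l|\le3K$. The identity
$$3K\pm ab=\tfrac12(1+a)(3K\pm b)+\tfrac12(1-a)(3K\mp b)$$
shows that $3K(r+1)\pm c_i'$ has nonnegative rank at most $2(r+1)$. Multiplying by the indicators of $i\in S\setminus T$ and $i\in T\setminus S$, respectively, and summing, we get
$$\operatorname{rk}_+\big(M_\psi+6K(r+1)z\big)\le4\nu(r+1).$$
Add $\theta(N-z)+(\theta-6K(r+1))z$, and sum over the $\nu+1$ values of $k$. □

Addition theorems supply errors of the required type. The proof of this fact is in the Appendix.

**3.6 Proposition** (approximation errors). *Suppose that a distortion $g$ has a rational addition theorem on a piece $J$. There are a finite set $Y\subset\mathbb R$, a constant $C_0$, and polynomials $g_D$ of degree at most $D$ with $\|g-g_D\|_{C^2(J)}\le Ce^{-cD}$, such that the following holds.*

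*Let $p\in\Delta_\nu$, $\omega\in(0,1]$, $L=\nu+\log(1/\omega)$ and $D\ge C_0L^2$. Then $S\mapsto(g-g_D)(p(S))$ has type $(D^C,e^{-cD})$ on the family of sets with $p(S)\in J$ and $\operatorname{dist}(p(S),Y)\ge\omega$.*

**Proof of Theorem 2.3(a).** By Proposition 2.4(i) and boundedness, each piece of $g$ extends analytically across its endpoints. Let $Z$ consist of the endpoints of the pieces, the finitely many zeros of $g''$ on the nonaffine pieces, and the points of the sets $Y$ that lie in $[0,1]$. Note that $\omega\le p_i$ for all $i$, and put $L=\nu+\log(1/\omega)$. We divide the rows according to the point of $Z$, or the gap between consecutive points of $Z$, that contains $p(S)$. It suffices to bound the nonnegative rank of each class by $L^C$.

*Localization.* Suppose that a function $e$ is constant on $[a',b']$, nondecreasing to its left and nonincreasing to its right. Then the rows of $M_{e\circ p}$ with $p(S)\in[a',b']$ have nonnegative rank at most $2\nu$. Indeed, up to a constant, $e=e_1+e_2$ with $e_1(t)=e(\min\{t,a'\})$ and $e_2(t)=e(\max\{t,b'\})$. On those rows,
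$$M_{e\circ p}(S,\pi)=\sum_{i\notin S}\partial_i(e_1\circ p)(\pi_{<i})-\sum_{i\in S}\partial_i(e_2\circ p)(\pi_{<i}),$$
and every term is nonnegative.

Subtracting a supporting line from $g$ now disposes of the interior points of $Z$ and of the gaps where $g$ is affine. The rows $S=\emptyset$ and $S=\Omega$ vanish.

Consider a remaining gap $(a,b)$ whose class $\mathcal S$ is nonempty. Then $g''<0$ on $(a,b)$, and $p(S)\in[a+\omega,b-\omega]$ on $\mathcal S$. Put
$$a'=a+\omega/2,\qquad b'=b-\omega/2,\qquad \gamma=\frac\omega4\min_{[a+\omega/4,\,b-\omega/4]}(-g'').$$
Zeros of $g''$ have finite order, so $\gamma\ge e^{-CL}$. Let $\hat g$ be the $C^1$ function that equals $g$ on $[a',b']$ and has second derivative $-\gamma$ elsewhere. For almost every $t\in[b',1]$, concavity gives
$$g'(b')-g'(t)\ge(4\gamma/\omega)\min\{t-b',\omega/4\}\ge\gamma(t-b').$$
The symmetric inequality holds to the left of $a'$. Localization therefore applies to $g-\hat g$, and it remains to bound $\operatorname{rk}_+M_{\hat g\circ p}$.

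*Approximation.* Take $D=\lceil C_1L^2\rceil$ with $C_1$ large. Let $\tilde g$ be the $C^1$ function that equals $g_D$ on $[a',b']$ and has second derivative $-\gamma$ elsewhere. Then $G(t)=\tilde g(t)+\gamma t^2/4$ is concave and has three polynomial pieces. Put
$$\tilde p_i=2^{-D}\lceil2^Dp_i\rceil,\qquad s=p(S),\qquad \tilde s=\tilde p(S),\qquad\psi(S)=\hat g(s)-\tilde g(\tilde s).$$
Every $s$ is at distance at least $\omega/2$ from $a'$ and $b'$, while $|s-\tilde s|\le\nu2^{-D}<\omega/2$. Thus $s$ and $\tilde s$ belong to the same piece of $\tilde g$.

On each of the three families $\{s\le a\}$, $\mathcal S$ and $\{s\ge b\}$, write
$$\psi=(\hat g-\tilde g)(s)+(s-\tilde s)\int_0^1\tilde g'\big(\tilde s+y(s-\tilde s)\big)\,dy.$$
On $\mathcal S$, the first term is covered by Proposition 3.6. On the other two families, it is affine in $s$ with coefficients bounded by $Ce^{-cD}$. The function $s-\tilde s$ has type $(1,\nu2^{-D})$. The integral is a polynomial in $(s,\tilde s)$ of degree at most $D$, with bounded $C^1$ norm when both arguments lie in the relevant piece within $[0,2]$. By Lemma A.3, $\psi$ has type $(D^C,e^{-cD})$ on each family, and then, with new constants, on all subsets.

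*Exactness.* Put $\theta=\gamma\omega^2/2\ge e^{-CL}$. Applying (4) to $-\gamma\tilde p(S)^2/4$, we obtain
$$M_{\hat g\circ p}=M_{G\circ\tilde p}+\sum_{j<k}\Big(\frac\gamma2\tilde p_j\tilde p_k-\theta\Big)I_{jk}+(\theta N+M_\psi).$$
Proposition 3.3 applies to the first term after rescaling by $2^D$. The second term has nonnegative coefficients, because $\tilde p_i\ge\omega$. For large $C_1$, Proposition 3.5 applies to the third. All three have nonnegative rank at most $L^C$.

Finally, let $p$ be uniformly distributed. For $\emptyset\ne S\ne\Omega$, the variable $p(S)$ has a beta density bounded by $\nu$. Hence $\omega<\delta$ has probability at most $2^{\nu+1}\nu|Z|\delta$ whenever $\delta$ is smaller than every gap of $Z$. Taking $\delta=c4^{-\nu}/\nu$ proves the last assertion. □

## 4 Applications to Optimization and Regression

With $\tau=1-\alpha$, the distortion of the second-order superquantile is
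$$\bar g_\alpha(t)=\int_0^\tau\frac{\min\{t,a\}}{\tau a}\,da=\begin{cases}(t/\tau)\big(1-\log(t/\tau)\big)&\text{if }0<t\le\tau\\1&\text{if }\tau\le t\le1.\end{cases}\tag{5}$$

**4.1 Theorem** (second-order superquantiles). *Fix $\alpha\in[0,1)$.*

*(i) For all large $\nu$ and almost every $p\in\Delta_\nu$ with $\max_ip_i\le c$, every exact linear or semidefinite formulation of the risk envelope of $\bar{\mathcal R}_\alpha$ has size at least $2^{c\nu}$.*

*(ii) For every $p\in\Delta_\nu$ and $\varepsilon\in(0,1/2)$, there is a coherent measure of risk $\tilde{\mathcal R}$ with a linear formulation of size $O(\nu^3\log^6(\nu/(\tau\varepsilon)))$ such that*
$$|\tilde{\mathcal R}(X)-\bar{\mathcal R}_\alpha(X)|\le\varepsilon(\max X-\min X)\qquad\text{for all }X.$$

**Proof.** (i) Suppose that a polynomial $F$ gives an algebraic addition theorem on $(0,\tau)$. The linear forms $l_U=(t-h(U))/\tau$ are pairwise nonproportional. Analytic continuation along a small loop around the complex hyperplane $l_U=0$ changes $\log l_U$ by $2\pi i$ and leaves the other logarithms unchanged. At a fixed admissible $(t,h)$, we conclude that
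$$F\Big(\big(l_U(1-\log l_U-2\pi ik_U)\big)_U\Big)=0$$
for all integers $k_U$. Thus $F$ vanishes on a product of infinite sets, so $F=0$. Theorem 2.3(b),(c) applies.

(ii) Let $m=\lceil\log_2(4/\varepsilon)\rceil$. In (5), discard $a\le\tau2^{-m}$. On each interval $(b/2,b]$ with $b=\tau2^{-j}$ and $0\le j<m$, replace $1/a$ by $b^{-1}\sum_{k<m}(1-a/b)^k$. This is a positive lower bound with relative error at most $2^{-m}$. The resulting function is concave and nondecreasing, and it lies below $\bar g_\alpha$ by at most $2^{1-m}$. Dividing by its value at $1$ gives a distortion $\tilde g$ with $|\tilde g-\bar g_\alpha|\le\varepsilon/2$. It has $O(m)$ polynomial pieces of degree $O(m)$, and Lipschitz constant at most $2m/\tau$.

Put $w_i=\lceil2^\ell p_i\rceil$ and $\tilde p=w/w(\Omega)$. Then $|\tilde p(S)-p(S)|\le\nu2^{-\ell}$. With $\ell=O(\log(\nu/(\tau\varepsilon)))$, we get $|\tilde g(\tilde p(S))-\bar g_\alpha(p(S))|\le\varepsilon$ for all $S$. Now use (2) and Proposition 3.3. □

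Part (ii) is analogous to the polyhedral approximation of the second-order cone in [3]. Part (i) shows that the quadratic-size program for superquantile regression has no exact counterpart for general weighted data, if that counterpart is to represent the risk of an arbitrary residual vector. The dual method of [17] meets no such obstruction. The bound does not concern formulations tailored to a particular design matrix.

The same criterion settles other familiar measures.

**4.2 Corollary** (familiar distortions). *Among piecewise analytic distortions, the following hold.*

*(i) Every distortion with an unbounded risk profile is in the exponential case of Theorem 2.3. This includes the proportional hazard distortions $t^a$, $0<a<1$, and the Wang distortions $\Phi(\Phi^{-1}(t)+a)$, $a>0$, where $\Phi$ is the standard normal distribution function.*

*(ii) A piecewise algebraic distortion is in the polynomial case if and only if it is piecewise rational.*

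*(iii) The dual power distortion $1-(1-t)^m$, $m\ge1$, is in the polynomial case if and only if $m$ is an integer. In that event, $\operatorname{xc}(g,p)\le m\nu^2$ for every $p$.*

*(iv) If $g$ is analytic on $(0,1)$ and in the exponential case, then for large $\nu$ and almost every $p$,*
$$c\,2^{\nu/2}/\sqrt\nu\le\operatorname{xc}(g,p)\le C\nu2^{\nu/2}.$$

**Proof.** A meromorphic function that is bounded on an interval is analytic at its endpoints. An algebraic function that is meromorphic on $\mathbb C$ is rational. With Proposition 2.4, these facts give (i), (ii) and the first assertion of (iii).

For an integer $m\ge2$, put $u=p(\pi_{<j}\cap[k-1])$ and $v=p(S_{>k})$. Then
$$\kappa_{jk}=m(m-1)\int_0^{p_j}\!\!\int_0^{p_k}\Big[\big(p([k])-u-s-s'\big)+\big(1-p([k])-v\big)\Big]^{m-2}ds'\,ds.$$
Both expressions in parentheses are nonnegative. The binomial theorem gives $\operatorname{rk}_+\kappa_{jk}\le m-1$, and (4) yields the bound in (iii). The case $m=1$ is trivial.

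For the lower bound in (iv), repeat the proof of Theorem 2.3(b) with $H=[\nu-2]$ and $S_1=[\nu-1]$. For the upper bound, use (4) and note that $\kappa_{jk}\ge0$ has at most $2^k$ distinct columns and $2^{\nu-k}$ distinct rows. □

The lower bounds do not require irrational probabilities. Nonnegative and positive semidefinite rank are lower semicontinuous, and the latter computes $\operatorname{xc}_{\rm psd}$ [8]. Hence the exceptional vectors in Theorem 2.3(b),(c) form a relatively closed null set, and rational vectors obeying the bounds are dense in the region considered.

That argument gives no control of binary length, but for $g(t)=\sqrt t$ there is an explicit example. Take $p_i=2^{i-1}/n$ with $n=2^\nu-1$, and consider the values $\sqrt{k/n}$ for the primes $k<n$ not dividing $n$. Their products over subsets are rational multiples of square roots of distinct squarefree integers, hence linearly independent over $\mathbb Q$ [5]. Proposition 3.1(i) gives $\operatorname{xc}(g,p)\ge c2^{\nu/2}/\nu$.

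Theorem 2.3(a) asserts the existence of small formulations. We make no claim about the time needed to construct them, and we do not prove a converse of part (c).

## A Appendix

**A.1 Lemma** *Let $y_1,\dots,y_m$ belong to an extension of a field $k$. Suppose that each is a quotient of polynomials over $k$, of degree at most $e$, in the same $n$ elements. If $2^m>(me+1)^n$, then the products $\prod_{l\in I}y_l$, $I\subset[m]$, are linearly dependent over $k$.*

**Proof.** Multiplication by all $m$ denominators turns these products into values of $2^m$ polynomials of degree at most $me$. Such polynomials form a space of dimension at most $(me+1)^n$. □

**A.2 Lemma** *If a nonzero real multi-affine polynomial in the $z_U$ vanishes identically, then $g$ has a rational addition theorem.*

**Proof.** Choose such a polynomial with the fewest variables. Write it as $Az_{U_0}-B$, where $A\ne0$ and neither $A$ nor $B$ involves $z_{U_0}$. By minimality, $A$ does not vanish identically in $(t,h)$. Replace $t$ by $t-h(U_0)$, and $h_a$ by $-h_a$ for $a\in U_0$. This permutes the $z_U$ and exchanges $z_{U_0}$ with $z_\emptyset$, giving (3). □

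**Proof of Proposition 2.4.** (i) We follow the classical continuation argument for addition theorems [13]. Let $g$ be holomorphic on a disk of radius $\rho$ about $t_0$, whose real diameter lies in $J$. Choose a real $h^0$ with $\|h^0\|_1<\rho/(2d)$ such that $A$ does not vanish identically along the line $h_a=h^0_a+(t-t_0)/d$. Such a choice exists because these lines fill an open set. Along this line, for $U\ne\emptyset$,
$$|t-h(U)-t_0|\le(1-1/d)|t-t_0|+\rho/(2d).$$
If $g$ is meromorphic on the disk of radius $R\ge\rho$, the formula $g=B/A$ therefore extends it to radius $R(2d-1)/(2d-2)$. Iteration proves the claim.

(ii) Work in the field of meromorphic functions of $(t,h)\in\mathbb C^{1+d}$. For a polynomial $P$ of degree $k$, expansion in finite differences gives
$$P(t-h(U))=\sum_{V\subset U,\ |V|\le k}P_V(t,h).$$
Thus each $e^{P(t-h(U))}$ is a product of some of the $O(d^k)$ functions $e^{P_V}$. The classical addition formulas express $\wp$ and $\wp'$ at $a(t-h(U))+b$ as rational functions, of degree at most $C^d$, in their values at $at+b,ah_1,\dots,ah_d$.

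All $2^d$ functions $z_U$ are consequently rational of degree at most $C^d$ in $d^{O(1)}$ elements. For large $d$, Lemma A.1 gives a nontrivial complex multi-affine relation. Since $g$ is real on $J$, its real or imaginary part is a nontrivial real relation. Apply Lemma A.2. □

**A.3 Lemma** *Types obey the following rules.*

*(i) If $\psi$ and $\psi'$ have types $(r,K)$ and $(r',K')$ on $\mathcal S$, then their sum has type $(r+r',K+K')$ and their product has type $(r+r',2KK')$. If $|\psi|\ge\mu>0$, then $1/\psi$ has type $(r,K/\mu^2)$.*

*(ii) Let $l(S)\in\mathbb R^k$ be affine in $1_S$, with linear coefficients in $[-1,1]$. Let $P$ be a polynomial of degree at most $D$ with $|P|\le K$ and $\|\nabla P\|_1\le K$ on the convex hull of $l(\mathcal S)$. Then $P\circ l$ has type $((D+1)^k,K)$.*

*(iii) A function on all subsets that depends on at most $d$ coordinates and is bounded by $K$ has type $(2^d,2K)$.*

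*(iv) Let $\mathcal S$ consist of the sets for which $p(S)$ lies in a given interval. If $\psi$ has type $(r,K)$ on $\mathcal S$, then its extension by zero has type $(r+\nu^{O(1)},K\nu^{O(1)})$ on all subsets.*

**Proof.** For (i), use
$$\psi(S)\psi'(S)-\psi(T)\psi'(T)=\big(\psi(S)-\psi(T)\big)\psi'(S)+\psi(T)\big(\psi'(S)-\psi'(T)\big)\tag{6}$$
and $1/\psi(S)-1/\psi(T)=-(\psi(S)-\psi(T))/(\psi(S)\psi(T))$. Scaling rows or columns does not increase rank.

For (ii), integrate $\nabla P$ along the segment from $l(T)$ to $l(S)$. Each resulting $c_i$ is bounded by $K$ and is a polynomial in $l(S)$ of degree at most $D$, with coefficients depending on $T$. For (iii), change the relevant coordinates one at a time.

For (iv), we use two standard facts. A threshold function of $\nu$ Boolean variables with real weights can be realized with integer weights of $O(\nu\log\nu)$ bits [15]. Iterated addition and comparison of binary integers have Boolean formulas of polynomial size [23]. The indicator $\chi$ of $\mathcal S$ thus has a formula with $\nu^{O(1)}$ leaves in the operations $1-x$ and $xy$. All intermediate values lie in $\{0,1\}$, so by (6), ranks and entry bounds merely add at each product. Hence $\chi$ has type $(\nu^{O(1)},\nu^{O(1)})$. The extension by zero satisfies
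$$\psi(S)-\psi(T)=\chi(S)\chi(T)\big(\psi(S)-\psi(T)\big)+\big(\chi(S)-\chi(T)\big)\big(\psi(S)+\psi(T)\big),$$
which gives the claim. □

**Proof of Proposition 3.6.** We first obtain an addition theorem with a controlled denominator, and then apply it recursively to the approximation error.

*Controlling the denominator.* Continue $g|_J$ meromorphically, using Proposition 2.4(i). The continuation is real on $\mathbb R$, and (3) persists. Put $R=3d+3$. Let $W$ be a real polynomial whose zeros are exactly the poles in $[-R,R]$, with multiplicities. Then $E=Wg$ is analytic on $[-R,R]$, and $|W|\ge c$ on $J$. Clearing denominators in (3) gives
$$A_1(t,h)E(t)=B_1(t,h)\quad\text{on }[-3,3]^{1+d}.$$
Here $A_1\not\equiv0$ and $B_1$ are polynomials in $t$, $h$ and the values $E(t-h(U))$, $U\ne\emptyset$.

Let $Y$ be the set of $t\in[-1,2]$ with $A_1(t,\cdot)\equiv0$. By analyticity, $Y$ is finite and
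$$A_1(t,h)=A_2(t,h)\prod_{y\in Y}(t-y)^{m_y},$$
where $A_2$ is analytic and $A_2(t,\cdot)\not\equiv0$ for every $t\in[-1,2]$. For each $(t,x)$ in the box $\Gamma=[-1,2]^{1+d}$, some $v\in[0,1/(2d)]^d$ has $A_2(t,x+v)\ne0$. By compactness, finitely many vectors $v^1,\dots,v^n$ suffice for all of $\Gamma$.

Multiply the identity at $h=x+v^k$ by $A_1(t,x+v^k)$, and sum over $k$. This gives polynomials $A_*$ and $B_*$ such that, on $\Gamma$,
$$A_*(t,x,z)E(t)=B_*(t,x,z),\qquad A_*(t,x,z)\ge c\min\{1,\operatorname{dist}(t,Y)\}^C.\tag{7}$$
The coordinates of $z$ are indexed by $j=(k,U)$ with $U\neq\emptyset$, and are given by
$$z_j=E(l_j(t,x)),\qquad l_j(t,x)=t-x(U)-v^k(U).$$

*An equation for the error.* A function analytic on a compact interval has polynomial approximations that converge geometrically in $C^2$ [22]. Choose $g_D$ and $E_D$ of degree at most $D$, approximating $g$ on $J$ and $E$ on $[-R,R]$ within $\delta=Ce^{-cD}$ in that norm. Put
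$$\eta=E-E_D,\qquad z^0_j=E_D(l_j(t,x)),\qquad F(t,x,y,z)=B_*(t,x,z)-yA_*(t,x,z).$$
By (7), $A_*(t,x,z)\eta(t)=F(t,x,E_D(t),z)$. Replacing the coordinates of $z$ by those of $z^0$, one at a time, gives
$$A_*(t,x,z)\,\eta(t)=P(t,x)+\sum_j\eta(l_j(t,x))\,F_j(t,x,E_D(t),z,z^0).\tag{8}$$
The $F_j$ are fixed polynomials, and $P(t,x)=F(t,x,E_D(t),z^0)$ is a polynomial of degree at most $CD$. Since $F(t,x,E(t),z)$ vanishes identically, $\|P\|_{C^1(\Gamma)}\le C\delta$.

*The recursion.* Let $\mathcal S$ be the family in the statement, and put $\omega_1=\min\{\omega,c2^{-\nu}\}$ with $c$ small. A *node* is a pair $(I,o)$ with $I\subset\Omega$ and $|o|\le1$, such that $t(S)=o+p(S\cap I)$ is at distance at least $\omega_1$ from $Y$ for all $S\in\mathcal S$. The root is $(\Omega,0)$. A node is a leaf if $|I|<d$.

Otherwise, divide $I$ into $d$ parts $I_a$, each with at least $|I|/(2d)$ elements. For $\xi\in[0,1/(2d)]$, put
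$$x_a(S)=o/d+\xi+p(S\cap I_a).$$
Then $(t(S),x(S))\in\Gamma$, and for $j=(k,U)$,
$$l_j(t(S),x(S))=o_j+p(S\cap I^j),$$
where
$$I^j=\bigcup_{a\notin U}I_a,\qquad o_j=(1-|U|/d)o-|U|\xi-v^k(U).$$
We have $|o_j|\le1$ and $|I^j|\le(1-1/(2d))|I|$. Each of the at most $C2^\nu$ numbers $l_j(t(S),x(S))$ is affine in $\xi$, with slope of modulus at least one. The values of $\xi$ that bring any of them within $\omega_1$ of $Y$ have measure at most $C2^\nu\omega_1<1/(2d)$. Choose $\xi$ outside that set. The pairs $(I^j,o_j)$ are then nodes, which we take as the children. The resulting tree has height at most $C\log\nu$.

We bound the type of $S\mapsto\eta(t(S))$ on $\mathcal S$ from the leaves upward. At a leaf it is $(2^d,2\delta)$, by Lemma A.3(iii). Suppose that all children of a node have type $(r,K)$ with $K\le1$. By Lemma A.3(ii), $P(t,x)$ has type $(D^C,C\delta)$, while $t$, $x_a$, $E_D(t)$ and $z_j^0$ have type $(D+1,C)$. Since $z_j=z_j^0+\eta(l_j)$, the functions $A_*$ and $F_j$ in (8) have type $(C(r+D),C)$. Moreover, $A_*\ge e^{-CL}$ by (7). Dividing (8) by $A_*$ shows that the node has type
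$$\big(Cr+D^C,\ e^{CL}(K+\delta)\big).$$
For $D\ge C_0L^2$ with $C_0$ large, the second parameter stays below $e^{CL\log\nu}\delta\le e^{-cD}$ throughout the tree. The induction therefore continues to the root, where $\eta(p(S))$ has type $(D^C,e^{-cD})$.

Finally, on $J$,
$$g-g_D=\frac{\eta+(E_D-Wg_D)}W.$$
The polynomial $E_D-Wg_D$ has degree at most $D+C$ and $C^1$ norm at most $C\delta$ on $J$. Since $|W|\ge c$ there, Lemma A.3(i),(ii) completes the proof. □

## References

[1] C. Acerbi. Spectral measures of risk: a coherent representation of subjective risk aversion. *Journal of Banking and Finance*, 26:1505–1518, 2002.

[2] S. Alaei, H. Fu, N. Haghpanah, J. Hartline, and A. Malekian. Efficient computation of optimal auctions via reduced forms. *Mathematics of Operations Research*, 44(3):1058–1086, 2019.

[3] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26(2):193–205, 2001.

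[4] D. Bertsimas and D. B. Brown. Constructing uncertainty sets for robust linear optimization. *Operations Research*, 57(6):1483–1495, 2009.

[5] A. S. Besicovitch. On the linear independence of fractional powers of integers. *Journal of the London Mathematical Society*, 15:3–6, 1940.

[6] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.

[7] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578, Appendix D, 2026.

[8] H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson, and R. R. Thomas. Positive semidefinite rank. *Mathematical Programming*, 153:133–177, 2015.

[9] S. Fiorini, T. Rothvoß, and H. R. Tiwary. Extended formulations for polygons. *Discrete & Computational Geometry*, 48:658–668, 2012.

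[10] M. X. Goemans. Smallest compact formulation for the permutahedron. *Mathematical Programming*, 153:5–11, 2015.

[11] M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing*, 47(1):241–269, 2018.

[12] J. Gouveia, R. Z. Robinson, and R. R. Thomas. Worst-case results for positive semidefinite rank. *Mathematical Programming*, 153:201–212, 2015.

[13] H. Hancock. *Lectures on the Theory of Elliptic Functions*. Wiley, 1910.

[14] P. Hrubeš. On ε-sensitive monotone computations. *Computational Complexity*, 29, article 6, 2020.

[15] S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

[16] W. Ogryczak and T. Śliwiński. Decision support under risk by optimization of scenario importance weighted OWA aggregations. *Journal of Telecommunications and Information Technology*, no. 3, 2009.

[17] R. T. Rockafellar and J. O. Royset. Superquantile/CVaR risk measures: second-order theory. Manuscript, November 5, 2015.

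[18] R. T. Rockafellar, J. O. Royset, and S. I. Miranda. Superquantile regression with applications to buffered reliability, uncertainty quantification, and conditional value-at-risk. *European Journal of Operational Research*, 234(1):140–154, 2014.

[19] R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 26:1443–1471, 2002.

[20] T. Rothvoß. Some 0/1 polytopes need exponential size extended formulations. *Mathematical Programming*, 142:255–268, 2013.

[21] V. Shoup and R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. *Computational Complexity*, 6:301–311, 1997.

[22] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[23] I. Wegener. *The Complexity of Boolean Functions*. Wiley–Teubner, 1987.

[24] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3):441–466, 1991.
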